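# The Price of Stratification in Markov Interacting Importance Samplers

Claude

*Autonomous unpublished manuscript*

**Abstract.** Proportional stratification never increases the variance of an ordinary Monte Carlo average. We ask whether this guarantee survives inside a Markov interacting importance sampler (MIIS). It fails, and we find the exact loss. If the importance weights are bounded by $C$, a stratified sampler with $N$ particles is at least as good as a sampler with $\lfloor N-C\rfloor$ independent particles, both in convergence rate and in the asymptotic variance of every ergodic average. For integer $C$ with $1<C<N$, the statement is false with one more independent particle. The guarantee holds for all strongly Rayleigh designs, including stratified mixtures and determinantal designs. We also give two sharp comparisons that need no bound on the weights. Antithetic variables and Latin hypercubes behave differently: the number of particles that they can lose grows with $N$.

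## 1 Introduction

This paper determines how much a Markov interacting importance sampler can lose when its particles are stratified. The sampler, introduced by Mendes, Scharth and Kohn (2015), places the current state among $N$ particles and selects the next state in proportion to the importance weights. The weights involve only the marginal proposal, so the particles may be dependent. Its authors put this freedom forward as a way of bringing antithetic and stratified mixture sampling into Markov chain Monte Carlo.

In ordinary Monte Carlo these techniques come with guarantees. Proportional stratification is never worse than independent sampling, and a Latin hypercube of size $N$ is never worse than $N-1$ independent points (Owen, 1997). Inside a Markov chain there is an opposing effect. Particles that avoid one another also avoid the current state, and so may miss the region where its best replacements lie. If the target lies within a stratum that receives one particle, the chain never moves.

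We show that this effect costs at most $\lceil C\rceil$ particles, where $C$ bounds the ratio of the target to the proposal. The cost does not depend on $N$, the dimension, the strata or the function being estimated. The comparison is an ordering of transition operators, so it covers convergence rates, ergodic averages and optimal control variates together. Without a bound on the weights, stratification multiplies the variance of the conditional importance sampling estimate by less than $e$. With at least $m$ particles per stratum, it retains a fraction $1-1/m$ of the spectral gap. Both constants are best possible.

The closest earlier results concern independent particles, for which MIIS is iterated sampling importance resampling. Andrieu, Lee and Vihola (2018) bound its convergence rate, Laitinen and Vihola (2025) study its dependence on $N$, and the preprint arXiv:2612.35556 computes its exact rate. Mendes, Scharth and Kohn (2015) prove ergodicity for dependent particles under a condition on pairs, and Thin et al. (2021) use dependence to make local moves. Craiu and Lemieux (2007) and Bédard, Douc and Moulines (2012) study dependent proposals in multiple-try Metropolis. Pozza and Zanella (2024) bound the possible gain of any multiproposal scheme. We know of no earlier guarantee for a stratified chain relative to an independent one.

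Our proofs use the stable polynomials that underlie the theory of Borcea, Brändén and Liggett (2009), and the standard identity $1/S=\int_0^\infty e^{-tS}dt$. The extremal example is an instance of Hoeffding's (1956) comparison of sums of Bernoulli variables.

## 2 MIIS with Dependent Particles

### 2.1 Notation and basic definitions

The state space $A$ is a Borel subset of Euclidean space, and $\nu(f)$ denotes $\int f\,d\nu$. A *design* is an exchangeable law $Q$ of particles $X_1,\dots,X_N$ in $A$, with $N\ge2$ and common marginal $q$. Any joint proposal becomes a design after a random permutation of its particles. A *target* is a probability measure $\pi\ll q$. We put
$$w=d\pi/dq,\qquad S=\sum_{i=1}^N w(X_i),$$
and read a ratio with denominator $S$ as zero when $S=0$.

Inner products are those of $L^2(\pi)$. We write $P\preceq P'$ if $\langle f,Pf\rangle\le\langle f,P'f\rangle$ for all $f\in L^2(\pi)$. For the kernels below, the smaller operator is the better sampler (Tierney, 1998).

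### 2.2 The sampler

We study MIIS with the identity move kernel and no auxiliary variable.

**Algorithm 1 (MIIS with design $Q$).** Given $y^{(j-1)}$,

1. Set $X_1=y^{(j-1)}$ and draw $X_2,\dots,X_N$ from $Q$ conditionally on $X_1$.
2. Record the conditional importance sampling estimate $\widehat E_j(f)=\sum_i w(X_i)f(X_i)/S$.
3. Set $y^{(j)}=X_i$ with probability $w(X_i)/S$.

By exchangeability, the transition operator $P_Q$ satisfies
$$\langle g,P_Qf\rangle=\frac1N\,E_Q\left[\frac{\sum_i (wg)(X_i)\,\sum_i (wf)(X_i)}{S}\right].\tag{1}$$
It is therefore self-adjoint and positive. We write $P_n$ for the operator with $n$ independent particles from $q$, so that $P_1=I$.

### 2.3 Strongly Rayleigh designs

**Definition 1.** A design is *strongly Rayleigh* if
$$p(u):=E_Q\prod_{i=1}^N u(X_i)$$
is nonzero for every measurable function $u$ that takes finitely many values, all in the open upper half-plane.

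This is the negative dependence condition of Borcea, Brändén and Liggett (2009), applied to the particle counts in finite partitions of $A$.

## 3 Examples

### 3.1 Stratified sampling and stratified mixtures

Draw one particle from each of the laws $q_1,\dots,q_N$ independently, and permute the particles. The laws may overlap or repeat, as in Hesterberg (1995). Then $q=N^{-1}\sum_iq_i$ and $p(u)=\prod_iq_i(u)$, so the design is strongly Rayleigh. Step 1 assigns the current state $y$ to component $i$ with probability $N^{-1}(dq_i/dq)(y)$, and draws from the other components. Proportional stratification is the case in which any two components are equal or have disjoint supports.

### 3.2 Determinantal designs

Let $\varphi_1,\dots,\varphi_N$ be real orthonormal functions, and give the particles the density $\det[\varphi_i(x_j)]^2/N!$, as in Bardenet and Hardy (2020). Then $p(u)=\det[\int u\varphi_i\varphi_j]$. This matrix has positive definite imaginary part when $\operatorname{Im}u>0$, so the design is strongly Rayleigh.

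### 3.3 Antithetic variables and Latin hypercubes

The antithetic design on $[0,1]$ consists of $N/2$ independent pairs $(U,1-U)$ with $U$ uniform. The Latin hypercube on $[0,1]^2$ places one uniform point in each of the $N$ grid cells selected by a uniformly random permutation. Section 6.3 shows that our main comparison does not extend to these designs.

## 4 Estimation of expectations

This section expresses the accuracy of the MIIS estimators in terms of $P=P_Q$. Let $\lambda(P)$ be the norm of $P$ on functions of mean zero, which is the $L^2$ convergence rate. Suppose that $\lambda(P)<1$, that the chain is stationary, and that $f\in L^2(\pi)$ has mean zero. Put
$$r(f)=\langle f,\{(I-P)^{-1}-I\}f\rangle .$$

Mendes, Scharth and Kohn (2015) consider the time averages of $f(y^{(j)})$, of $\widehat E_j(f)$, and of $f(y^{(j)})-g(y^{(j)})+\widehat E_j(g)$. With the best choice of $g$, their respective asymptotic variances are
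$$\sigma^2_{MC}=\|f\|^2+2r(f),\qquad \sigma^2_{MIIS}=\langle f,P(I+P)(I-P)^{-1}f\rangle,\qquad \sigma^2_{CV}=r(f).\tag{2}$$
The variance of a single estimate $\widehat E_j(f)$ is $\langle f,Pf\rangle$.

These formulas are known. The first two hold because the lag $l$ autocovariances are $\langle f,P^lf\rangle$ and $\langle f,P^{l+1}f\rangle$ (Liu, Wong and Kong, 1994). The third is due to Delmas and Jourdain (2009). With $F=(I-P)^{-1}f$, the summand equals
$$\{\widehat E_j(F)-PF(y^{(j-1)})\}+\{(F-g)(y^{(j)})-\widehat E_j(F-g)\}$$
up to a telescoping term. The two parts are orthogonal martingale differences. The first has variance $r(f)$, and the second vanishes for $g=F$.

## 5 Illustration

Let $q$ be uniform on $[0,1]$, with $N$ equal strata and one particle in each. Fix $1<C<N$ and put $\alpha=(N-C)/(N-1)$. Let $B$ consist of the first stratum and a fraction $\alpha/C$ of each of the others. Then $q(B)=1/C$, and the uniform target on $B$ has $w=C1_B$.

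The sampler chooses uniformly among the particles in $B$. If $J$ is binomial with parameters $l$ and $a$, then $E[1/(1+J)]=\int_0^1(1-av)^l\,dv$. Hence $P_n$ multiplies every function of mean zero by
$$\ell_n=\int_0^1(1-v/C)^{n-1}dv.\tag{3}$$
A function of mean zero supported on the first stratum is an eigenfunction of $P_Q$, with eigenvalue
$$\ell_Q=\int_0^1(1-\alpha v/C)^{N-1}dv>\int_0^1(1-v/C)^{N-C}dv.\tag{4}$$
The inequality is Bernoulli's, since $0<\alpha<1$. Thus $\ell_Q>\ell_n$ whenever $n\ge N-C+1$.

**Table 1.** Eigenvalues from (3) and (4). Smaller values are better.

| $N$ | $C$ | $\ell_N$ | $\ell_{N-C+1}$ | $\ell_Q$ | $\ell_{N-C}$ |
|---|---|---|---|---|---|
| 4 | 2 | 0.469 | 0.583 | 0.602 | 0.750 |
| 10 | 5 | 0.446 | 0.615 | 0.623 | 0.672 |
| 50 | 25 | 0.435 | 0.629 | 0.630 | 0.640 |

In each row the stratified sampler falls between the independent samplers with $N-C$ and $N-C+1$ particles. The next section shows that no target with $w\le C$ makes it worse than the first of these.

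## 6 Theory

This section states the results. The appendix contains the proofs.

### 6.1 Bounded weights

**Theorem 1.** *Suppose that $Q$ is strongly Rayleigh and $w\le C$. Then*
$$P_Q\preceq P_n\qquad\text{for every integer }1\le n\le N-C .$$

By Section 5, the conclusion can fail for every $n\ge N-C+1$ when $1<C<N$. For integer $C$ in this range, the value $N-C$ is therefore exact.

**Corollary 1.** *Under the assumptions of Theorem 1, let $2\le n\le N-C$, and compare the design $Q$ with $n$ independent particles.*

1. *$\lambda(P_Q)\le\lambda(P_n)\le\ell_n$, where $\ell_n=(C/n)\{1-(1-1/C)^n\}<1$.*
2. *For every $f\in L^2(\pi)$, the variances $\sigma^2_{MC}$, $\sigma^2_{CV}$ and $\operatorname{Var}\widehat E_j(f)$ are no larger under $Q$.*
3. *The variance $\sigma^2_{MIIS}$ is larger under $Q$ by a factor of at most $1+\ell_n$.*

We do not know whether the factor in part 3 can be removed.

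**Corollary 2 (MIIS within Gibbs).** *Suppose that each block is updated by Algorithm 1 applied to its conditional distribution, with a strongly Rayleigh design and weights bounded by $C$. Under random scan, the convergence rate and $\sigma^2_{MC}$ are no larger than with $n\le N-C$ independent particles per update.*

### 6.2 Arbitrary weights

Let $Q_2$ be the law of $(X_1,X_2)$, and put $\gamma_N=\{N/(N-1)\}^{N-1}<e$.

**Theorem 2.** *Suppose that $Q$ is strongly Rayleigh. The following hold for every target.*

1. *$P_Q\preceq\gamma_NP_N$.*
2. *If $(N-1)Q_2\ge\beta N\,q\otimes q$ for some $\beta>0$, then $I-P_Q\succeq\beta(I-P_{N+1})\succeq\beta(I-P_N)$.*

*A stratified mixture in which each component occurs at least $m\ge2$ times satisfies part 2 with $\beta=1-1/m$. For stratified designs, neither $\gamma_N$ in part 1 nor $1-1/m$ in the first inequality of part 2 can be improved.*

Thus two particles per stratum preserve at least half of the spectral gap, however poor the proposal. One particle per stratum can reduce the gap to zero.

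### 6.3 Other designs

**Theorem 3.** *Fix $C>1$. Say that $Q$ guarantees $n$ particles if $P_Q\preceq P_n$ for all targets with $w\le C$.*

1. *The antithetic design guarantees $n$ particles if and only if $n\le N/2$.*
2. *If $N\ge C/(C-1)$ and the Latin hypercube guarantees $n$ particles, then*
$$n\le\frac{\log N!}{\log N}=N-\{1+o(1)\}\frac{N}{\log N}.$$
3. *Suppose that $q$ has no atoms and the particles are almost surely distinct. If $Q$ guarantees $N$ particles, then $Q=q^{\otimes N}$.*

Part 2 shows that a variance guarantee for ordinary averages does not imply the conclusion of Theorem 1. Part 3 shows that every dependent design of this kind makes the sampler worse for some target and some function.

## Appendix A. Proofs

### A.1 Reduction to stratified mixtures

It suffices to prove the inequalities of Theorems 1 and 2 when $A$ is finite and $q$ charges every point. Indeed, we may take $f$ simple by density. We may then replace $w$ by its conditional expectations under $q$, given increasing finite $\sigma$-fields that generate $\sigma(w)$. These have mean one, respect any upper bound on $w$, and converge almost surely and in $L^1(q)$. For $g=f$, the integrand in (1) is continuous in the weights and at most $\|f\|_\infty^2S$, so its expectation converges. Finally, collapse the joint level sets of $f$ and $w$ to points and discard the null ones.

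Now $p$ is a homogeneous polynomial of degree $N$ with nonnegative coefficients and $p(1)=1$. It is *stable*: it does not vanish when all its arguments have positive imaginary part. The following lemma is a version of Hadamard's determinant inequality for such polynomials.

**Lemma 1.** *For every $\psi\in(0,\infty)^A$ there are probability measures $q_1,\dots,q_N$ with $\sum_iq_i=Nq$ such that $p(u)\le\prod_iq_i(u)$ for all real $u$ near $\psi$, with equality at $u=\psi$.*

*Proof.* Factor $p(u-\xi1)=\prod_i\{\xi_i(u)-\xi\}$. For real $u$, stability and complex conjugation show that the roots are real. Order them as $\xi_1(u)\ge\dots\ge\xi_N(u)$. Their product is $p(u)$ and their sum is $Nq(u)$. For a homogeneous polynomial with this real-root property, each partial sum $\xi_1+\dots+\xi_l$ is a convex function of $u$ (Bauschke et al., 2001).

Group the indices into blocks on which $\xi_i(\psi)$ is constant. By the argument principle, the sum $\Xi_J$ of the roots in a block $J$ is analytic in a complex neighbourhood of $\psi$. For $i\in J$, let $q_i$ be the linear functional $\nabla\Xi_J(\psi)/|J|$. Then $\sum_iq_i=Nq$. Translating $\psi$ by a constant gives $q_i(1)=1$, and rescaling it gives $q_i(\psi)=\xi_i(\psi)$.

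If $a\in(0,\infty)^A$ and $\varepsilon>0$, stability forces all the roots at $u=\psi+\mathrm i\varepsilon a$ to have positive imaginary part. Letting $\varepsilon\to0$ gives $q_i(a)\ge0$. So $q_i$ is a probability measure, and $\xi_i(\psi)>0$.

Put $d_l=\sum_{i\le l}\{\xi_i(u)-q_i(u)\}$, so that $d_N=0$. For real $u$ near $\psi$,
$$\log\frac{p(u)}{\prod_iq_i(u)}\le\sum_i\frac{\xi_i(u)-q_i(u)}{q_i(u)}=\sum_{l<N}d_l\left\{\frac1{q_l(u)}-\frac1{q_{l+1}(u)}\right\}.$$
The factor in braces vanishes unless $l$ ends a block. In that case it is negative, and $d_l\ge0$ because a convex function lies above its tangent plane. ∎

For $t>0$ and a function $G$, define
$$\mathcal L_Q(G)=\frac1NE_Q\Big[e^{-tS}\sum_iG(X_i)\Big],\qquad \mathcal B_Q(G)=\frac1NE_Q\Big[e^{-tS}\Big\{\sum_iG(X_i)\Big\}^2\Big].$$
Define $\mathcal L_n$ and $\mathcal B_n$ in the same way for $n$ independent particles, with $1/n$ in place of $1/N$.

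Apply Lemma 1 at $\psi=e^{-tw}$, and put
$$\phi=q(\psi),\quad \phi_i=q_i(\psi),\quad z_i=\phi_i/\phi,\quad \nu_i=\psi q_i/\phi_i,\quad \rho=\phi^{-n}\prod_i\phi_i .$$
Note that $\sum_iz_i=N$. The measures $q_i$ depend on $t$, but we never differentiate them. Let $\mu_i$ and $v_i$ be the mean and variance of $G$ under $\nu_i$, and put
$$T=\sum_i\mu_i,\qquad Z=\sum_iz_i\mu_i,\qquad U=\sum_iz_i\mu_i^2,\qquad \Omega=\sum_i\frac{(1-z_i)^2}{z_i}=\sum_i\Big(\frac1{z_i}-1\Big).$$

The quantities $N\mathcal L_Q(G)$ and $N\mathcal B_Q(G)$ are the first two derivatives of $\varepsilon\mapsto p(\psi e^{\varepsilon G})$ at zero. Lemma 1 and a direct calculation for independent particles give
$$\begin{aligned}N\phi^{-n}\mathcal L_Q(G)&=\rho T,& N\phi^{-n}\mathcal B_Q(G)&\le\rho\Big(\sum_iv_i+T^2\Big),\\ N\phi^{-n}\mathcal L_n(G)&=Z,& N\phi^{-n}\mathcal B_n(G)&=\sum_iz_iv_i+U+\frac{n-1}NZ^2 .\end{aligned}\tag{5}$$
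The vectors $(1)_i$ and $(1/z_i-1)_i$ are orthogonal for the weights $z_i$. Bessel's inequality therefore gives
$$(T-Z)^2\le\Omega\,(U-Z^2/N).\tag{6}$$

### A.2 Bounded weights

We first collect the estimates that use the bound on $w$. Put $h_i=\nu_i(w)$ and $s=1-e^{-tC}$.

**Lemma 2.** *Suppose that $w\le C\le k$, where $k=N-n$. Let $x=1/\rho-1$.*

1. *$z_i>\rho$, and $z_i-\rho\ge\rho z_is(1-h_i/C)$.*
2. *If $s\le3/5$, then $1/\rho-\Omega\ge1.6\,s$.*
3. *If $s\ge3/5$, then $x(x-\Omega)\ge k\Omega/N$.*

*Proof.* Let $\theta(z)=z-1-\log z\ge0$, $\Theta=\sum_i\theta(z_i)$ and $\sigma=-k\log\phi$. Then $1/\rho=e^{\sigma+\Theta}$. By concavity $1-\psi\ge sw/C$, so
$$1-\phi\ge s/C,\qquad \sigma\ge k(1-\phi)\ge s,\qquad z_i>\phi_i\ge1-s.\tag{7}$$
Jensen's inequality for the density $2v$ on $[0,1]$ gives
$$\theta(z)=(1-z)^2\int_0^1\frac{v\,dv}{1-v(1-z)}\ge\frac{3(1-z)^2}{2(1+2z)}.$$
With $L=1/\min_iz_i\ge1$ and $\kappa=\tfrac23(L+2)$, it follows that
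$$(1-z_i)^2/z_i\le\kappa\,\theta(z_i).\tag{8}$$

*Part 1.* Since $\Theta\ge\theta(z_i)$, we have $z_i/\rho\ge e^{\sigma+z_i-1}\ge s+z_i$. Hence $z_i/\rho-1\ge z_i-(1-s)>0$. Using $\nu_i(e^{tw})=1/\phi_i$ and concavity,
$$z_i-(1-s)\ge z_i\Big(1-\frac{1-s}{\phi_i}\Big)=z_i\,\nu_i\big(1-e^{-t(C-w)}\big)\ge z_is\Big(1-\frac{h_i}C\Big).$$

*Part 2.* By (7), $L\le1/(1-s)$. Thus $\kappa\le2+2s/\{3(1-s)\}\le2e^s$. By (8) and $e^s\ge es$,
$$1/\rho-\Omega\ge e^s(e^\Theta-2\Theta)\ge es\,(2-2\log2)\ge1.6\,s .$$

*Part 3.* Since $\sum_i(1/z_i-1)\phi_i=0$,
$$\Omega=\sum_i(1/z_i-1)(1-\phi_i)\le(L-1)N(1-\phi).$$
By (7), it is enough to prove that $x(x-\Omega)\ge\sigma(L-1)$.

Relabel so that $z_1=1/L$, and first keep only this coordinate. Put
$$K=e^{\sigma+\theta(z_1)},\qquad x_0=K-1,\qquad \Omega_0=(L-1)^2/L .$$
Then $K=Le^{\sigma-1+1/L}\ge1+\sigma L\ge L$, where the last step uses (7). So $x_0\ge\sigma L\ge L-1$, and $x_0-\Omega_0\ge x_0/L\ge(L-1)/L$. This gives
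$$x_0(x_0-\Omega_0)\ge\sigma(L-1),\qquad K(2x_0-\Omega_0)\ge(L+1)x_0\ge\kappa x_0 .\tag{9}$$

Next define $y\ge0$ by $\log(1+y)=\sum_{i\ge2}\theta(z_i)$. Then $x=x_0+Ky$, and $\Omega\le\Omega_0+\kappa\log(1+y)$ by (8). From $(1+y)\log(1+y)\le y+y^2/2$ we get
$$x\log(1+y)=\{x_0(1+y)+y\}\log(1+y)\le x_0y+\tfrac12(K+1)y^2 .$$
Therefore
$$x(x-\Omega)-x_0(x_0-\Omega_0)\ge\{K(2x_0-\Omega_0)-\kappa x_0\}\,y+\{K^2-\tfrac12\kappa(K+1)\}\,y^2 .$$
In view of (9), it remains to show that
$$\frac{3K^2}{K+1}\ge L+2 .$$
The left side increases with $K$. If $K\ge2$, it is at least $K+2\ge L+2$. If $K<2$, then $K\ge1+3L/5$ forces $L<5/3$, and there are two cases.

- If $L\le3/2$, then $K\ge e^{3/5}>1.82$, and the left side exceeds $3.52$.
- If $3/2<L<5/3$, then $K\ge1.9$, and the left side exceeds $3.73$.

In both cases it exceeds $L+2$. ∎

*Proof of Theorem 1.* For $t\ge0$ and real $c$, put $G=w(f-c)$ and
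$$R_Q(t,c)=\frac1NE_Q\left[e^{-tS}\,\frac{\{\sum_iG(X_i)\}^2}{S}\right].$$
Define $R_n$ similarly, and let $D=R_n-R_Q$. Both operators are self-adjoint and fix constants, so (1) gives
$$D(0,c)=\langle f,(P_n-P_Q)f\rangle\qquad\text{for every }c.$$
Also $D(t,c)\to0$ as $t\to\infty$, uniformly for bounded $c$. We move the centre $c$ with $t$ so that $D$ never increases.

We have $\partial_tR_Q=-\mathcal B_Q(G)$ and $\partial_cR_Q=-2\mathcal L_Q(G)$, and likewise for $R_n$. For a differentiable centre $c(t)$, (5) gives $-N\phi^{-n}\frac d{dt}D(t,c(t))\ge\mathcal I$, where
$$\mathcal I=\sum_i(z_i-\rho)v_i+U+\frac{n-1}NZ^2-\rho T^2+2c'(t)(Z-\rho T).\tag{10}$$
Let $t_0=C^{-1}\log(5/2)$, the time at which $s=3/5$.

*Step 1: $0<t\le t_0$.* Take the centre $c_1(t)=q(\psi wf)/q(\psi w)$. Then $Z=0$, and
$$c_1'(t)=-\frac1H\sum_iz_i\nu_i(wG),\qquad\text{where } H=\sum_iz_ih_i>0 .$$
With $b=T/H$, (10) becomes
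$$\mathcal I=\sum_i(z_i-\rho)v_i+2\rho b\sum_iz_i\operatorname{Cov}_{\nu_i}(w,G)+2\rho b\sum_iz_ih_i\mu_i+U-\rho T^2 .$$

Since $0\le w\le C$, we have $\operatorname{Var}_{\nu_i}(w)\le h_i(C-h_i)$. Hence
$$2|b\operatorname{Cov}_{\nu_i}(w,G)|\le s(1-h_i/C)v_i+b^2Ch_i/s .$$
By part 1 of Lemma 2, the first two terms of $\mathcal I$ add up to at least $-\rho b^2CH/s$.

For the third term, put $\tau=tC$, $\delta=(e^\tau-1)/\tau-1$, and
$$\tilde h_i=\nu_i\Big(\frac{e^{tw}-1}t\Big)=\frac{1/\phi_i-1}t .$$
Convexity gives $h_i\le\tilde h_i\le(1+\delta)h_i$. Because $Z=0$, we also have $\sum_iz_i\tilde h_i\mu_i=T/(t\phi)$. Using $\phi\le1$, $h_i\le C$ and the Cauchy–Schwarz inequality,
$$2b\sum_iz_ih_i\mu_i\ge\frac2\tau\,b^2CH-2\delta\sqrt{b^2CH\cdot U}.$$

Finally $T^2\le\Omega U$ by (6). Combining the three bounds,
$$\frac{\mathcal I}\rho\ge\Big(\frac1\rho-\Omega\Big)U-2\delta\sqrt{U\cdot b^2CH}+\Big(\frac2\tau-\frac1s\Big)b^2CH .$$
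As $\tau$ increases, $s/\tau$ decreases and $\delta$ increases. Evaluating at $\tau=\log(5/2)$ shows that $s/\tau>0.65$ and $\delta<0.64$ throughout this step. By part 2 of Lemma 2, both diagonal coefficients of the quadratic form are positive, and their product is at least
$$1.6\,(2s/\tau-1)>0.48>\delta^2 .$$
Thus $\mathcal I\ge0$.

*Step 2: $t\ge t_0$.* By (5),
$$\mathcal L_n-\mathcal L_Q=\frac{\phi^n}N\sum_i(z_i-\rho)\nu_i .$$
By part 1 of Lemma 2, this is a positive functional, and it is strictly positive at $w$. So $D(t,\cdot)$ is a strictly convex quadratic, with minimizer
$$c_2(t)=\frac{(\mathcal L_n-\mathcal L_Q)(wf)}{(\mathcal L_n-\mathcal L_Q)(w)} .$$
This centre is smooth in $t$, lies between $\min f$ and $\max f$, and makes $Z=\rho T$.

If $\Omega=0$, then $Z=T$ and $\rho<1$. Hence $T=0$ and $\mathcal I\ge0$. If $\Omega>0$, then (6) and part 3 of Lemma 2 give
$$\mathcal I\ge T^2\Big\{\frac{(1-\rho)^2}\Omega+\frac nN\rho^2-\rho\Big\}=\frac{\rho^2T^2}\Omega\Big\{x(x-\Omega)-\frac{k\Omega}N\Big\}\ge0 .$$

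The two steps and the minimality of $c_2(t_0)$ give
$$\langle f,(P_n-P_Q)f\rangle\ge D(t_0,c_1(t_0))\ge D(t_0,c_2(t_0))\ge\lim_{t\to\infty}D(t,c_2(t))=0 .\qquad∎$$

### A.3 Arbitrary weights

*Proof of Theorem 2. Part 1.* Take $n=N$, so that $\rho=\prod_iz_i$. By (1), $\langle f,P_Qf\rangle=\int_0^\infty\mathcal B_Q(wf)\,dt$. It therefore suffices to show that $\mathcal B_Q\le\gamma_N\mathcal B_N$.

The arithmetic–geometric mean inequality gives $\rho\le\gamma_Nz_i$. By (6) and Cauchy–Schwarz,
$$T^2\le(1+\Omega)\Big(U+\frac{N-1}NZ^2\Big).$$
In view of (5), it remains to bound
$$\rho(1+\Omega)=\sum_i\prod_{j\ne i}z_j-(N-1)\prod_jz_j$$
by $\gamma_N$ on the simplex $z_i\ge0$, $\sum_iz_i=N$.

Choose a maximizer with the fewest nonzero coordinates. When $z_i+z_j$ and the other coordinates are fixed, the expression is affine in $z_iz_j$. So the nonzero coordinates of this maximizer are equal. The value is $1$, $\gamma_N$ or $0$ according as there are no zeros, one zero or more.

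*Part 2.* Put $a=w\psi$ and $\mathsf H=\nabla^2p(\psi)$. From (1),
$$\begin{aligned}N\langle f,(I-P_Q)f\rangle&=E_Q\sum_{i<j}\frac{w(X_i)w(X_j)\{f(X_i)-f(X_j)\}^2}{S}\\&=\int_0^\infty\big\{\mathsf H[a,af^2]-\mathsf H[af,af]\big\}\,d t.\end{aligned}\tag{11}$$
The integrand is unchanged when a constant is subtracted from $f$.

Let $V(t)=\min_cq\{a(f-c)^2\}$, which is nonincreasing and tends to zero. For $n$ independent particles $p(u)=q(u)^n$, and (11) with an integration by parts gives
$$\langle f,(I-P_n)f\rangle=\int_0^\infty V\,d(1-\phi^{n-1})=\int_0^\infty(1-\phi^{n-1})(-V')\,dt.\tag{12}$$
In particular $P_{N+1}\preceq P_N$.

We use two facts about stable polynomials with nonnegative coefficients. Their nonzero partial derivatives are stable, by the Gauss–Lucas theorem. Their logarithmic derivatives are nonincreasing in each variable on the positive orthant (Marcus, Spielman and Srivastava, 2015, Lemma 5.7). Apply the second fact to $\partial_lp$. Since $\psi\le1$, for all points $j,l\in A$,
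$$\frac{\partial_j\partial_lp(\psi)}{\partial_lp(\psi)}\ge\frac{\partial_j\partial_lp(1)}{\partial_lp(1)}=\frac{(N-1)Q_2\{(j,l)\}}{q\{l\}}\ge\beta Nq\{j\}.\tag{13}$$

Hence $\mathsf H[a,a]>0$, and we may choose $c$ with $\mathsf H[a,a(f-c)]=0$. By Lemma 1, $\mathsf H[u,u]\le0$ on the hyperplane $\sum_iq_i(u)/\phi_i=0$. So $\mathsf H$ has at most one positive eigenvalue, which forces $\mathsf H[a(f-c),a(f-c)]\le0$. By (13), the integrand in (11) is at least
$$\mathsf H[a,a(f-c)^2]\ge\beta NV(t)\,\nabla p(\psi)\cdot a=-\beta NV(t)\frac d{dt}p(e^{-tw}).$$
Integrating by parts and using $p(\psi)=\prod_i\phi_i\le\phi^N$,
$$\langle f,(I-P_Q)f\rangle\ge\beta\int_0^\infty(1-\phi^N)(-V')\,dt=\beta\langle f,(I-P_{N+1})f\rangle .$$

For a stratified mixture in which each component occurs at least $m$ times,
$$N(N-1)Q_2=\sum_{i\ne j}q_i\otimes q_j\ge(1-1/m)N^2\,q\otimes q .$$

*Sharpness.* Take $q$ uniform on $[0,1]$. For part 1, use $N$ equal strata. Let $B$ be a subset of the first stratum of measure $\eta\in(0,1/N)$, and let $f$ be $\pm1$ on two halves of $B$ and zero elsewhere. Give unnormalized weight $1$ to the rest of the first stratum, and weight $\varepsilon$ to all other points. Then $\langle f,P_Qf\rangle/\|f\|^2=1/N$, while
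$$\frac{\langle f,P_Nf\rangle}{\|f\|^2}\to\frac{(1-1/N+\eta)^{N-1}}N\qquad\text{as }\varepsilon\to0 .$$
Letting $\eta\to0$ gives the ratio $\gamma_N$.

For part 2, let the target be uniform on a fraction $\varepsilon$ of a stratum with exactly $m$ particles. As in Section 5, the spectral gaps of $P_Q$ and $P_{N+1}$ are
$$1-\int_0^1(1-\varepsilon v)^{m-1}dv\qquad\text{and}\qquad 1-\int_0^1(1-m\varepsilon v/N)^Ndv .$$
Their ratio tends to $1-1/m$ as $\varepsilon\to0$. ∎

### A.4 Estimators

*Proof of Corollary 1.* Theorem 1 gives $\lambda(P_Q)\le\lambda(P_n)$. The derivation of (12) does not need $A$ to be finite. We have $V(t)\ge e^{-tC}\operatorname{Var}_\pi f$, and $\phi\le1-s/C$ by (7). The first expression in (12) and an integration by parts give
$$\langle f,(I-P_n)f\rangle\ge\operatorname{Var}_\pi f\int_0^1\{1-(1-s/C)^{n-1}\}\,ds=(1-\ell_n)\operatorname{Var}_\pi f .$$
This proves part 1. Inversion reverses the order of positive definite operators, so $r(f)$ is no larger under $Q$. Part 2 then follows from Section 4. Part 3 follows from
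$$r(f)\le\sigma^2_{MIIS}\le\{1+\lambda(P)\}\,r(f),$$
which holds for each sampler by the spectral theorem. ∎

*Proof of Corollary 2.* Apply Theorem 1 to each conditional distribution, integrate over the remaining blocks, and average over the selected block. This orders the two positive random scan operators. It therefore orders their convergence rates and their asymptotic variances (Tierney, 1998). ∎

### A.5 Other designs

*Proof of Theorem 3.* Let $B$ satisfy $0<q(B)\le1-1/C$. Set $w=\varepsilon<1$ on $B$, and make $w$ constant elsewhere with $q(w)=1$. That constant lies in $[1,C]$. For bounded $f$, (1) gives
$$\lim_{\varepsilon\to0}\frac{\langle f1_B,P_Q(f1_B)\rangle}\varepsilon=E_Q\Big[\Big\{\frac1N\sum_if(X_i)\Big\}^2;\ X_1,\dots,X_N\in B\Big].\tag{14}$$
Taking $f=1$, we see that a design that guarantees $n$ particles satisfies
$$Q(B^N)\le q(B)^n .\tag{15}$$

*Part 1.* If $B$ is symmetric about $1/2$, then $Q(B^N)=q(B)^{N/2}$, so (15) forces $n\le N/2$. Conversely, the particles split into two halves, each of which is an independent sample of size $N/2$. Apply
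$$\frac{(a+a')^2}{S+S'}\le\frac{a^2}S+\frac{a'^2}{S'}$$
to the two halves in (1). This gives $P_Q\preceq P_{N/2}$, and (12) covers smaller $n$.

*Part 2.* Let $B$ be the union of the $N$ diagonal grid cells. Then $q(B)=1/N\le1-1/C$ and $Q(B^N)=1/N!$. The result follows from (15) and Stirling's formula.

*Part 3.* Fix a finite partition of $A$. Let $f$ and $g$ be constant on its cells, with $e^g\le(1-1/C)/2$. Take successive finite refinements that separate points. For each refinement, form a random set $B$ by including each cell independently with probability $e^g$.

Since $q$ has no atoms, $q(B)\to q(e^g)$ in probability. So (14) applies to $B$ with probability tending to one. For distinct points $x_1,\dots,x_N$, the probability that all lie in $B$ tends to $e^{\sum_ig(x_i)}$. Compare (14) for $Q$ and for $q^{\otimes N}$, and average over $B$. Bounded convergence gives
$$\big(E_{q^{\otimes N}}-E_Q\big)\Big[\Big\{\sum_if(X_i)\Big\}^2e^{\sum_ig(X_i)}\Big]\ge0 .$$
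Adding a constant to $g$ removes the restriction on its size.

Thus $\Delta(g)=q(e^g)^N-p(e^g)$ is convex in $g$, and taking $f=1$ shows that it is nonnegative. It also vanishes at constants. Hence
$$0\le\Delta(g)\le\tfrac12\Delta(2g-c)+\tfrac12\Delta(c)=\tfrac12e^{-Nc}\Delta(2g)\to0\qquad\text{as }c\to\infty .$$
The particle counts in every finite partition are therefore multinomial. Exchangeability gives $Q=q^{\otimes N}$. ∎
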